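# Flow Balance for Steiner Trees: Counterexamples and Exact Three-Terminal Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-balance constraints are a standard strengthening of the directed and bidirected cut formulations for Steiner problems. According to Rehfeldt, Franz and Koch, and for undirected graphs also to Vicari, they make the LP relaxation exact when there are three terminals, including the root. We show that this is false, already on an undirected graph with eight vertices, and we determine the true worst case. For three terminals, the integrality gap with flow-balance constraints is exactly $18/17$ in undirected graphs. It is exactly $4/3$ in directed graphs in which no arc enters the root.

We also show that other local constraints on the arc variables cannot lower these gaps. For any number of terminals, flow-balance and degree constraints already give the same worst-case gap as all valid inequalities supported on a bounded number of neighborhoods of bounded radius.

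## 1 Introduction

Many exact algorithms for Steiner tree and connected subgraph problems are built on the directed cut formulation of Wong [1984]. Its LP solutions can send flows for different terminals into a vertex on different arcs and out of it on a common arc. This *rejoining* is a source of integrality gaps, see Polzin and Daneshmand [2001]. The flow-balance constraints of Koch and Martin [1998] counteract it: at a non-terminal vertex, the outgoing arcs must have at least the total value of the incoming ones.

Rehfeldt et al. [2020, Lemma 1] state that these constraints remove the gap whenever there are at most three terminals. They deduce the same for undirected Steiner trees and for rooted connected subgraphs, and use the lemma in their study of graphs with independence number at most three. The undirected statement also appears in Vicari [2020, Theorem 1.5]. Both articles note that exactness fails for four terminals.

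Without flow-balance constraints, the undirected three-terminal gap is at least $12/11$, by the simplex-based instances of Vicari [2020]. An upper bound of $4/3$ follows from Al-Bashabsheh and Yongacoglu [2008] and the correspondence with network coding in Agarwal and Charikar [2004]. For the gap with arbitrarily many terminals, see Byrka et al. [2024] and Paschmanns and Traub [2026].

This article determines what flow balance achieves for three terminals, and whether other local constraints could achieve more.

### 1.1 Contribution

Section 2 gives a counterexample to Lemma 1, Lemma 3 and Proposition 4 of Rehfeldt et al. [2020], and to Theorem 1.5 of Vicari [2020]. An LP solution can restore balance by paying for an arc that no flow uses. Forbidding this in the flow formulation restores exactness. Our examples do not contradict the theorems of Rehfeldt et al. on graphs with small independence number.

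Section 3 proves that the three-terminal gaps are exactly $4/3$ for directed graphs with no arc entering the root, and $18/17$ for undirected graphs. One lattice construction gives both lower bounds, and explicit dual solutions match them.

Section 4 treats any number of terminals. It shows that, once flow-balance and degree constraints are present, no further local inequalities in the arc variables improve the worst-case gap. This holds even for unit costs.

The geometric view in Section 3.2 follows the simplex embeddings of Chakrabarty et al. [2011] and Vicari [2020]. The hexagon used there also occurs in the extremal examples for three-terminal multiway cut by Karger et al. [2004] and Cheung et al. [2006].

### 1.2 Definitions and notation

An instance of the *Steiner arborescence problem* (SAP) consists of a digraph $(V,A)$, costs $c\in\mathbb R^A_{\ge0}$, terminals $T\subseteq V$ and a root $r\in T$. One seeks a cheapest arborescence rooted at $r$ that contains $T$. We treat the *Steiner tree problem in graphs* (SPG) as the SAP in which each edge becomes two opposite arcs of the same cost. The optimal cost is denoted by $\mathrm{opt}$. All instances are assumed to be feasible, with $\mathrm{opt}>0$, and SPG instances are assumed to be connected.

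We write $\delta^-(U)$ and $\delta^+(U)$ for the arcs entering and leaving $U$, and $y(B):=\sum_{a\in B}y(a)$. Further, $d(u,v)$ is the shortest path distance, $e_i$ is a unit vector, $\mathbf 1$ is the all-ones vector, and $[\lambda]_+:=\max\{\lambda,0\}$.

The optimal value of the LP relaxation of a formulation $F$ is $v_{LP}(F)$. The *integrality gap* of $F$ on a class of instances is the supremum of $\mathrm{opt}/v_{LP}(F)$ over that class.

### 1.3 Preliminaries: cuts and flow balance

**Formulation 1.** *Directed cut formulation with flow balance* ($DCut_{FB}$)

$$
\begin{aligned}
\min\ & c^Ty\\
\text{s.t. }\ & y(\delta^-(U))\ge1 &&\text{for all } U\subseteq V\setminus\{r\},\ U\cap T\ne\emptyset, &&(1)\\
& y(\delta^-(v))\le y(\delta^+(v)) &&\text{for all } v\in V\setminus T, &&(2)\\
& y\in\{0,1\}^A.
\end{aligned}
$$

For an SPG we call this formulation $BDCut_{FB}$. By the max-flow min-cut theorem, a vector $y\ge0$ satisfies (1) if and only if there is a unit $r$-$t$ flow $f^t\le y$ for each $t\in T\setminus\{r\}$. One often adds the *degree constraints*

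$$
y(\delta^-(r))=0,\qquad y(\delta^-(v))\le1\quad\text{for all } v\in V. \tag{3}
$$

All LP solutions that we construct satisfy (3).

In Sections 2 and 3 we have $T=\{t_0,t_1,t_2\}$ with $r=t_0$, and we write $f^i$ for $f^{t_i}$. A minimal solution consists of a path from $r$ to some vertex and of paths from that vertex to $t_1$ and $t_2$. Hence

$$
\mathrm{opt}=\min_{v\in V}\ \big(d(r,v)+d(v,t_1)+d(v,t_2)\big). \tag{4}
$$

## 2 Exactness for three terminals

This section gives the counterexample, and then identifies what can be retained of the exactness statement.

### 2.1 A counterexample

**Proposition 1.** *There is an SPG with three terminals and eight vertices such that $\mathrm{opt}=24$ and $v_{LP}(BDCut_{FB})\le70/3$.*

*Proof.* Take non-terminals $q_0,q_1,q_2,z,o$ and the following 13 edges, where $i,j\in\{0,1,2\}$.

| Edge | $\{q_i,t_j\}$, $i\ne j$ | $\{q_i,z\}$ | $\{z,o\}$ | $\{o,t_i\}$ |
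|---|---|---|---|---|
| Cost | 6 | 3 | 1 | 8 |

Up to order, the distances to the terminals are $(0,12,12)$ from a terminal, $(6,6,12)$ from $q_i$, $(9,9,9)$ from $z$, and $(8,8,8)$ from $o$. So $\mathrm{opt}=24$ by (4).

Orient the edges as follows:

$$
r\to q_1,q_2,o;\quad q_1\to t_2,z;\quad q_2\to t_1,z;\quad z\to q_0,o;\quad q_0\to t_1,t_2;\quad o\to t_1,t_2.
$$

Let $y$ be $1/3$ on these arcs and $0$ on their reverses. Then $c^Ty=70/3$. The paths

$$
(r,q_2,t_1),\qquad (r,q_1,z,q_0,t_1),\qquad (r,o,t_1)
$$

are arc-disjoint, and there are symmetric paths to $t_2$. Thus (1) holds. Every non-terminal has two outgoing and at most two incoming arcs, so (2) holds. □

Without $o$, this is the seven-vertex graph of the well-known gap example usually credited to Goemans. The flows rejoin at $z$. The arc $(z,o)$ carries neither flow, but it passes the excess at $z$ on to the branching vertex $o$.

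The proof in Rehfeldt et al. [2020] infers, in its equation (18), that a minimal LP solution satisfies $y=\max\{f^1,f^2\}$. The example shows why this fails: lowering $y((z,o))$ violates (2).

The example also applies to their formulation $RSA_{FB}$ for the rooted maximum-weight connected subgraph problem. That formulation has node variables $x(v)=y(\delta^-(v))$ for $v\ne r$, and it requires $y(\delta^-(U))\ge x(v)$ for all $v\in U\subseteq V\setminus\{r\}$.

**Corollary 2.** *The LP relaxation of $RSA_{FB}$ need not be exact for three fixed terminals and no vertex of positive weight.*

*Proof.* Subdivide the edges above into edges of unit length, and extend $y$ along the resulting paths. Give the terminals weight $0$ and all other vertices weight $-1$. In the orientation above, each vertex $v\neq r$ is reached from $r$ by as many arc-disjoint paths as it has incoming arcs. So the additional cut constraints hold. The LP solution has value $-(70/3-2)=-64/3$, whereas the integer optimum is $-22$. □

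### 2.2 A corrected criterion

The inequality $y\le f^1+f^2$ is valid for every Steiner arborescence whose leaves are terminals. With it, one recovers the formulation of Ball et al. [1989] by a change of variables. The following argument is essentially the one intended by Rehfeldt et al. [2020].

**Proposition 3.** *Let $|T|=3$ and let $y$ satisfy (2) and (3). If there are unit $r$-$t_i$ flows $f^i$ with $\max\{f^1,f^2\}\le y\le f^1+f^2$, then $c^Ty\ge\mathrm{opt}$.*

*Proof.* Set $h^0:=f^1+f^2-y$, and $h^i:=f^i-h^0$ for $i=1,2$. These three vectors are non-negative and sum to $y$. Let $\mu(v)$ be the net inflow of $h^0$ at $v$, increased by $1$ if $v=r$. Then $\mu(V)=1$, and (2) and (3) give $\mu\ge0$.

The flow $h^0$ sends $\mu(v)$ units from $r$ to each $v$, and $h^i$ sends $\mu(v)$ units from each $v$ to $t_i$. Path decomposition and (4) yield

$$
c^Ty\ge\sum_{v:\,\mu(v)>0}\mu(v)\big(d(r,v)+d(v,t_1)+d(v,t_2)\big)\ge\mathrm{opt}.\qquad □
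$$

This suffices for the use of their lemma in Theorem 6 of Rehfeldt et al. [2020]. There, $y$ is optimal for unit costs and constraints (1) alone. Such a solution equals $\max\{f^1,f^2\}$ and satisfies (3), see Polzin and Daneshmand [2001].

## 3 Integrality gaps for three terminals

We begin with one tool for each direction of the bounds. The first repeats the configuration of Proposition 1 along a lattice.

Let $O\subset Q$ be finite sets of lattice points with $K:=|Q|-|O|\ge2$. Let $g_0,g_1,g_2$ be distinct non-zero vectors with $O+g_i\subseteq Q$. We define a digraph $D(Q,O,g)$ on the vertices $T\cup Q\cup\{z_x\mid x\in O\}$. For $x\in Q$ and $i\in\{0,1,2\}$ put

$$
u_i(x):=\begin{cases}z_{x-g_i}&\text{if } x-g_i\in O,\\ t_i&\text{otherwise.}\end{cases}
$$

For each $x\in Q$ there are three arcs $(u_0(x),x)$, $(x,u_1(x))$ and $(x,u_2(x))$, of *colors* $0$, $1$ and $2$. For each $x\in O$ there is also an uncolored arc $(z_x,x)$.

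**Lemma 4.** *On $D(Q,O,g)$, the vector with all entries $1/K$ satisfies (1), (2) and (3).*

*Proof.* Terminal $t_i$ is incident to $|Q\setminus(O+g_i)|=K$ arcs, all of color $i$. They leave $t_i$ if $i=0$ and enter it otherwise.

Every non-terminal is incident to exactly one arc of each color. At $x\in Q$, color $0$ enters and colors $1$ and $2$ leave. At $z_x$ these directions are reversed. So for $i=1,2$ the arcs of colors $0$ and $i$ form an $r$-$t_i$ flow of value $K$. This gives (1).

Counting the uncolored arcs, every non-terminal has two outgoing and at most two incoming arcs. This gives (2) and (3). □

For the second tool, call $F:V\to\mathbb R$ a *potential* if $F(u)-F(v)\le c((u,v))$ for all $(u,v)\in A$. Constants are potentials. So are minima, maxima and convex combinations of potentials.

**Lemma 5.** *Let $F_0,F_1,F_2,F_{12}$ be potentials such that*

$$
F_0+F_{12}=F_1+F_2,\qquad F_0\ge0,\qquad F_0(t_1)=F_0(t_2)=0.
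$$

*If $F_0(r)=0$ or no arc enters $r$, then*

$$
v_{LP}(DCut_{FB})\ge F_{12}(r)-F_1(t_1)-F_2(t_2).
$$

*Proof.* Let $y$ be an LP solution with flows $f^1,f^2\le y$. For $a=(u,v)$ write $\Delta_aF:=F(u)-F(v)$. We claim that

$$
c(a)y(a)\ \ge\ y(a)\,\Delta_aF_0+\sum_{i=1}^2f^i(a)\,\Delta_a(F_i-F_0). \tag{5}
$$

The right-hand side is affine in $(f^1(a),f^2(a))\in[0,y(a)]^2$. At the four corners of this square it equals $y(a)\Delta_aF$ for $F=F_0,F_1,F_2,F_{12}$. This proves (5).

Now sum (5) over all arcs. The first term gives

$$
\sum_{v\in V}F_0(v)\big(y(\delta^+(v))-y(\delta^-(v))\big)\ge F_0(r),
$$

by (2), the assumptions, and $y(\delta^+(r))\ge1$. The term for $f^i$ gives $F_i(r)-F_0(r)-F_i(t_i)$. Adding the three contributions proves the lemma. □

### 3.1 Steiner arborescences

We assume here that no arc enters the root. Such arcs belong to no solution, but they would let an LP solution discard its excess at $r$. The assumption is needed only for the upper bound.

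**Theorem 6.** *On SAP instances with three terminals and no arc entering the root, the integrality gap of $DCut_{FB}$ is $4/3$. The same holds if (3) is added.*

*Proof.* For the lower bound, let $n\ge1$ and take

$$
Q=\{0,\dots,n\}^2,\quad O=\{0,\dots,n-1\}^2,\quad g_0=(1,1),\quad g_1=(0,1),\quad g_2=(1,0).
$$

Then $K=2n+1$. In $D(Q,O,g)$, give each arc $(r,x)$ cost $x_1+x_2$, each arc $(x,t_i)$ cost $n-x_i$, and each arc $(z_x,x+g_0)$ cost $1$. All other arcs have cost $0$.

Label the vertices other than $t_1,t_2$ by triples $(\lambda_0,\lambda_1,\lambda_2)$:

$$
r:\ (0,n,n),\qquad x:\ (x_1+x_2,\ n-x_1,\ n-x_2),\qquad z_x:\ (x_1+x_2+1,\ n-x_1,\ n-x_2).
$$

Along an arc between labeled vertices, $\lambda_0$ increases by at most the cost, and $\lambda_1,\lambda_2$ decrease by at most the cost. An arc $(x,t_i)$ costs $\lambda_i(x)$, and no arc leaves $t_1$ or $t_2$. Thus $d(r,v)\ge\lambda_0(v)$ and $d(v,t_i)\ge\lambda_i(v)$. Every label has sum at least $2n$, so $\mathrm{opt}\ge2n$ by (4).

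The arcs at $r$ cost $n(n+1)$ in total, as do the arcs at $t_1$ and $t_2$ together. The remaining arcs cost $n^2$. By Lemma 4,

$$
\frac{\mathrm{opt}}{v_{LP}(DCut_{FB})}\ \ge\ \frac{2n(2n+1)}{3n^2+2n}=\frac{4n+2}{3n+2},
$$

which tends to $4/3$.

For the upper bound, consider any instance and define the potentials

$$
\phi(v):=[\mathrm{opt}-d(r,v)]_+,\qquad \tau_i(v):=\min\{d(v,t_i),\mathrm{opt}\}\quad(i=1,2).
$$

By (4) we have $\phi\le\tau_1+\tau_2$. In particular, there are $\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2=1$ and $\theta_i\phi(r)\le\tau_i(r)$. Put $\psi_i:=[\theta_i\phi-\tau_i]_+$. At each vertex at most one of $\psi_1,\psi_2$ is positive. Therefore

$$
\begin{aligned}
F_i&:=\theta_i\phi-\psi_i &&=\min\{\theta_i\phi,\ \tau_i\}\qquad(i=1,2),\\
F_0&:=\theta_1\theta_2\phi-\theta_2\psi_1-\theta_1\psi_2 &&=\min\{\theta_1\theta_2\phi,\ \theta_2\tau_1,\ \theta_1\tau_2\},\\
F_{12}&:=(1-\theta_1\theta_2)\phi-\theta_1\psi_1-\theta_2\psi_2 &&=\min\{(1-\theta_1\theta_2)\phi,\ \theta_1\tau_1+\theta_2\phi,\ \theta_2\tau_2+\theta_1\phi\}.
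\end{aligned}
$$

The expressions on the left show that $F_0+F_{12}=F_1+F_2$. Those on the right show that all four functions are non-negative potentials, and that $F_0(t_i)=F_i(t_i)=0$ for $i=1,2$. Since $\psi_1(r)=\psi_2(r)=0$, Lemma 5 gives

$$
v_{LP}(DCut_{FB})\ge(1-\theta_1\theta_2)\,\mathrm{opt}\ge\tfrac34\,\mathrm{opt}.\qquad □
$$

### 3.2 Undirected Steiner trees

The undirected upper bound needs a geometric lemma. Let

$$
\Sigma:=\{X\in\mathbb R^3_{\ge0}\mid X_0+X_1+X_2\le6\}.
$$

**Lemma 7.** *There are functions $H_0,H_1,H_2:\Sigma\to\mathbb R$, each 1-Lipschitz for the maximum norm, such that $H_0+H_1+H_2=7$ and $H_i(6e_i)=6$ for all $i$.*

*Proof.* First consider a point of $\Sigma$ with sorted coordinates $\xi_1\ge\xi_2\ge\xi_3\ge0$. Put $\sigma:=6-\xi_1-\xi_2-\xi_3\ge0$ and $\eta:=3-\xi_1+\xi_3$. Define

$$
h_1:=\xi_1+\tfrac19[\eta+2\sigma]_+,\qquad
h_2:=3-\tfrac12(\xi_1-\xi_2)-\tfrac29[\eta]_+,\qquad
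h_3:=7-h_1-h_2.
$$

These functions are continuous and piecewise affine, with the following gradients.

| Region | $18\nabla h_1$ | $18\nabla h_2$ | $18\nabla h_3$ |
|---|---|---|---|
| $\eta+2\sigma\le0$ | $(18,0,0)$ | $(-9,9,0)$ | $(-9,-9,0)$ |
| $\eta\le0\le\eta+2\sigma$ | $(12,-4,-2)$ | $(-9,9,0)$ | $(-3,-5,2)$ |
| $\eta\ge0$ | $(12,-4,-2)$ | $(-5,9,-4)$ | $(-7,-5,6)$ |

So every gradient has $\ell_1$-norm at most $1$.

Next we examine ties. If $\xi_1=\xi_2$, then $\eta=(\sigma+3\xi_3)/2\ge0$, and

$$
h_1-h_2=-\sigma/9\le0. \tag{6}
$$

If $\xi_2=\xi_3$, then $\xi_2-1=(\eta-\sigma)/3$. Using $[\eta+2\sigma]_+\le[\eta]_++2\sigma$, we obtain

$$
h_2-h_3=\tfrac13(\eta-\sigma)-\tfrac49[\eta]_++\tfrac19[\eta+2\sigma]_+\le\tfrac13(\eta-[\eta]_+)-\tfrac19\sigma\le0. \tag{7}
$$

Let $\bar h$ be the Euclidean projection of $h=(h_1,h_2,h_3)$ onto the cone $\{w\in\mathbb R^3\mid w_1\ge w_2\ge w_3\}$. This projection is continuous and piecewise linear. On each piece it replaces blocks of consecutive coordinates by their averages. Hence the coordinates of $\bar h$ sum to $7$, and their gradients again have $\ell_1$-norm at most $1$.

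Moreover, $h_j\le h_{j+1}$ implies $\bar h_j=\bar h_{j+1}$. Otherwise, moving $\bar h_j$ and $\bar h_{j+1}$ towards each other by the same small amount would give a point of the cone closer to $h$. By (6) and (7), equal coordinates of $\xi$ thus receive equal values of $\bar h$.

For $X\in\Sigma$, sort the coordinates and set $H_i(X):=\bar h_j$, where $j$ is the position of $X_i$ in the sorted order. This does not depend on how ties are broken. So $H_i$ is continuous and piecewise affine on the convex set $\Sigma$, and the gradient bound makes it 1-Lipschitz. Finally, at $\xi=(6,0,0)$ we have $h=(6,0,1)$ and $\bar h=(6,\frac12,\frac12)$. □

**Theorem 8.** *On SPG instances with three terminals, the integrality gap of $BDCut_{FB}$ is $18/17$. The same holds if (3) is added.*

*Proof.* For the lower bound, let $n\ge2$ and take $g_i:=\mathbf 1-3e_i$ and

$$
\begin{aligned}
Q&:=\{x\in\mathbb Z^3\mid x_0+x_1+x_2=3n,\ 0\le x_i\le2n\text{ for all } i\},\\
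O&:=\{x\in Q\mid 2\le x_i\le2n-1\text{ for all } i\}.
\end{aligned}
$$

Then $O+g_i\subseteq Q$. Each set is a lattice triangle with three corners removed, so

$$
|Q|=\tbinom{3n+2}2-3\tbinom{n+1}2=3n^2+3n+1,\qquad
|O|=\tbinom{3n-4}2-3\tbinom{n-2}2=3n^2-6n+1.
$$

Hence $K=9n$.

Consider the undirected graph underlying $D(Q,O,g)$. Place $t_i$ at $3ne_i$, each $x\in Q$ at $x$, and $z_x$ at $x-\frac12\mathbf 1$. Let the cost of an edge be the distance of its endpoints in the maximum norm. A vertex placed at $p$ has distance at least $3n-p_i$ from $t_i$, and $p_0+p_1+p_2\le3n$. So $\mathrm{opt}\ge6n$ by (4).

The four edges at $z_x$ cost $\frac12+3\cdot\frac32=5$ in total. The edges at $t_i$ cost

$$
\sum_{x\in Q\setminus(O+g_i)}(3n-x_i)=\sum_{x\in Q}(3n-x_i)-\sum_{x\in O}(3n-x_i+2).
$$

Summed over $i$, this is $6nK-6|O|$. Thus all edges together cost $6nK-|O|$. By Lemma 4,

$$
v_{LP}(BDCut_{FB})\le6n-\frac{|O|}{K}\le\frac{17n+2}{3}.
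$$

The resulting ratio $18n/(17n+2)$ tends to $18/17$.

For the upper bound, consider any instance. By continuity we may assume that all costs are positive. Scale them so that

$$
\min\Big\{\mathrm{opt}/2,\ \min_{i\ne j}d(t_i,t_j)\Big\}=6,
$$

and let $\beta:=\mathrm{opt}-12\ge0$. Choose a closest pair of terminals, and let $t_m$ be the third terminal. Then

$$
d(t_m,t_i)\ge6+\beta\qquad\text{for } i\ne m. \tag{8}
$$

This is clear if $\beta=0$. Otherwise the closest pair has distance $6$, and joining $t_m$ to either member of the pair completes a feasible solution.

With $\tau_i(v):=d(v,t_i)$, define

$$
W:=\min\{\tau_m,\beta\},\qquad X_m:=\min\{6,[6+\beta-\tau_m]_+\},\qquad X_i:=[6-\tau_i]_+\quad(i\ne m).
$$

We have $X(v)\in\Sigma$ for all $v$. If at most one coordinate is positive, this is immediate. For two positive coordinates it follows from the triangle inequality, using (8) if one of them is $X_m$. For three it follows from (4). In particular, $X(t_i)=6e_i$, and $X(v)=6e_m$ whenever $\tau_m(v)\le\beta$.

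Every edge $\{u,v\}$ satisfies

$$
\|X(u)-X(v)\|_\infty+|W(u)-W(v)|\le c(\{u,v\}). \tag{9}
$$

Indeed, if $\tau_m(u)$ and $\tau_m(v)$ are both at most $\beta$ or both at least $\beta$, one term vanishes and the other is at most the edge cost. If $\tau_m(u)<\beta<\tau_m(v)$, the first term equals $6-X_m(v)\le\tau_m(v)-\beta$, and the second equals $\beta-\tau_m(u)$.

Let $\kappa_m:=1$, and $\kappa_i:=-\frac12$ for $i\ne m$. With the functions of Lemma 7, define

$$
G_i:=-\tfrac13X_i-\tfrac23H_i(X)+\kappa_iW\qquad(i=0,1,2),
$$

and set

$$
F_0:=\tfrac13(6-X_0-X_1-X_2),\qquad F_1:=G_1,\qquad F_2:=G_2,\qquad F_{12}:=-G_0-\tfrac{20}3.
$$

By (9), these four functions are potentials. Since $G_0+G_1+G_2=F_0-\frac{20}3$, we have $F_0+F_{12}=F_1+F_2$. Also, $F_0$ is non-negative and vanishes on $T$.

Finally, $G_m(t_m)=-6$, and $G_i(t_i)=-6-\beta/2$ for $i\ne m$. Lemma 5 gives

$$
v_{LP}(BDCut_{FB})\ge-\tfrac{20}3-\sum_{i=0}^2G_i(t_i)=\tfrac{34}3+\beta\ge\tfrac{17}{18}\,\mathrm{opt}.\qquad □
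$$

## 4 Local inequalities

Proposition 3 uses flow variables. One might hope to obtain the same effect by adding further constraints like (2) on the arc variables. This section rules that out.

Let $s\ge1$ be an integer. A *ball* is the set of vertices that can be reached from one vertex, its center, in fewer than $s$ steps, ignoring directions and costs. Call an inequality in $y$ *$s$-local* if both of the following hold.

- It is valid for all Steiner arborescences of the instance whose leaves are terminals.
- There are at most $s$ balls such that every arc with a non-zero coefficient has an endpoint in one of them.

The coefficients may depend on the entire instance. Constraints (2) and (3) are 1-local, and every valid inequality with at most $s$ non-zero coefficients is $s$-local. Let $DCut_s$ be the formulation given by (1) and all $s$-local inequalities.

**Theorem 9.** *Fix $k\ge3$ and $s\ge1$. On SAP instances with $k$ terminals, $DCut_s$ has the same integrality gap as $DCut_{FB}$ with (3). The same holds on SPG instances with $k$ terminals. In both cases the gap is unchanged if only unit costs are allowed.*

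*Proof.* The relaxation of $DCut_s$ implies (1)–(3). So it suffices to turn any instance $I$ into a unit-cost instance $I'$ of the same type, whose ratio for $DCut_s$ is at least the ratio of $I$ for (1)–(3), up to an arbitrarily small error.

By continuity and scaling, assume that $c$ is integral. Among the optimal LP solutions for (1)–(3), choose a rational $y$ that minimizes $y(A)$. Let $f^t\le y$ be corresponding flows.

*Surplus.* Put $w(r):=1$, and $w(v):=y(\delta^-(v))$ for $v\ne r$. Then $w\le1$, with equality on $T$. Define

$$
b(v):=\begin{cases}y(\delta^+(v))&\text{if } v\in T\setminus\{r\},\\ y(\delta^+(v))-w(v)&\text{otherwise.}\end{cases}
$$

Then $b\ge0$ and $b(V)=k-2$. We claim that

$$
b(v)\le(k-2)\,w(v)\qquad\text{for all } v\in V. \tag{10}
$$

This is clear if $v\in T$ or $b(v)=0$. Otherwise (2) is slack at $v$. Then each $a\in\delta^+(v)$ has $y(a)=\max_tf^t(a)$, since a larger value could be lowered. Flow conservation gives

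$$
y(\delta^+(v))\le\sum_tf^t(\delta^-(v))\le(k-1)w(v),
$$

which is (10).

*Arborescences with the right degrees.* Choose a positive integer $K$ such that $Ky$ and $Kb/(k-2)$ are integral. Assign a *hub* to each $j\in\{1,\dots,K\}$, so that $v$ is the hub of exactly $Kb(v)/(k-2)$ indices. By (10), there are sets $V_1,\dots,V_K\subseteq V$ such that $V_j$ contains the hub of $j$, and each $v$ lies in exactly $Kw(v)$ of the sets. In particular, every $V_j$ contains $T$.

Define an arborescence $R_j$ in the complete digraph on $V_j$ as follows. Take a path from $r$ through all non-terminals of $V_j$ to another terminal. If the hub lies in $T\setminus\{r\}$, let it be this last vertex. Attach the remaining $k-2$ terminals to the hub. All leaves of $R_j$ are terminals, and for every $v$,

$$
\sum_j|\delta^-_{R_j}(v)|=Ky(\delta^-(v)),\qquad\sum_j|\delta^+_{R_j}(v)|=Ky(\delta^+(v)). \tag{11}
$$

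*The instance $I'$.* Let $L>4s^2$ be an integer. Replace each arc $a$ by $Ky(a)$ internally disjoint paths with $L^2c(a)+L$ arcs each, and call these paths *strands*. Delete isolated vertices. For every ordered pair of distinct inner strand vertices, add $s+1$ new paths from the first to the second, with $L^2\mathrm{opt}(I)$ arcs each. Call these paths *links*. All arcs have cost $1$. If $I$ is an SPG, add the reverse of every arc as well.

A minimal solution of $I'$ either contains an entire link or consists of entire strands. In the second case it yields a feasible subgraph of $I$. Hence $\mathrm{opt}(I')\ge L^2\mathrm{opt}(I)$.

Let $y'$ be $1/K$ on the forward arcs of all strands, and $0$ elsewhere. Splitting each $f^t$ evenly over parallel strands shows that $y'$ satisfies (1). Its cost is $L^2c^Ty+L\,y(A)$. As $L$ can be arbitrarily large, it remains to show that $y'$ satisfies every $s$-local inequality.

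*Local feasibility.* Let $B$ be a union of at most $s$ balls in $I'$. Ignoring directions, a path between two inner vertices of a strand either stays in that strand, or contains an entire link or another entire strand. The latter requires at least $L$ steps. So a ball contains at most $2s-1$ inner vertices of any strand, and $B$ contains fewer than $2s^2$ of them.

Each strand has at least $4s^2$ inner vertices. It therefore has an arc whose endpoints are both inner vertices outside $B$. Remove one such arc from each strand. This leaves an *outgoing leg* at the tail of the strand and an *incoming leg* at its head.

By (11), we can distribute the legs among $R_1,\dots,R_K$ so that each arc $(u,v)$ of each $R_j$ receives an outgoing leg at $u$ and an incoming leg at $v$, and every leg is used exactly once. Join the two legs of each such arc by a link that avoids $B$. One exists: the two ends lie outside $B$, so a ball that meets one of the $s+1$ candidate links is contained in the interior of that link.

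This turns each $R_j$ into a Steiner arborescence of $I'$ whose leaves are terminals. The average of their incidence vectors differs from $y'$ only on the removed arcs and on the chosen links. None of these arcs has an endpoint in $B$. Thus $y'$ satisfies every valid inequality supported on arcs with an endpoint in $B$. □

The equation $y(\delta^-(r))=0$ in (3) has the same effect as deleting the arcs that enter the root. Theorems 6, 8 and 9 therefore give the following result.

**Corollary 10.** *For every fixed $s\ge1$ and three terminals, the integrality gap of $DCut_s$ is $4/3$ for the SAP and $18/17$ for the SPG, even with unit costs.*

## 5 Conclusion

Flow-balance constraints do not make the cut formulations exact for three terminals. The remaining gap is $18/17$ for undirected graphs, and $4/3$ for directed graphs with no arc entering the root. Exactness is recovered in the flow formulation by adding the degree constraints and $y\le f^1+f^2$.

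In the arc variables, flow-balance and degree constraints are already optimal in the worst case among local inequalities, for every number of terminals. The value of the corresponding gap for four or more terminals is not determined here.

## References

A. Agarwal and M. Charikar. On the advantage of network coding for improving network throughput. In *IEEE Information Theory Workshop*, pages 247–249, 2004.

A. Al-Bashabsheh and A. Yongacoglu. On the capacity bounds of undirected networks. arXiv:0804.4455, 2008.

M. Ball, W. Liu, and W. Pulleyblank. Two terminal Steiner tree polyhedra. In *Contributions to Operations Research and Economics*, pages 251–284. MIT Press, 1989.

J. Byrka, F. Grandoni, and V. Traub. The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2. In *FOCS*, 2024. arXiv:2407.19905.

D. Chakrabarty, N. R. Devanur, and V. V. Vazirani. New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. *Mathematical Programming*, 130:1–32, 2011.

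K. K. H. Cheung, W. H. Cunningham, and L. Tang. Optimal 3-terminal cuts and linear programming. *Mathematical Programming*, 106:1–23, 2006.

D. R. Karger, P. Klein, C. Stein, M. Thorup, and N. E. Young. Rounding algorithms for a geometric embedding of minimum multiway cut. *Mathematics of Operations Research*, 29:436–461, 2004.

T. Koch and A. Martin. Solving Steiner tree problems in graphs to optimality. *Networks*, 32:207–232, 1998.

P. Paschmanns and V. Traub. The bidirected cut relaxation for Steiner tree: Better integrality gap bounds and the limits of moat growing. arXiv:2602.19879, 2026.

T. Polzin and S. V. Daneshmand. A comparison of Steiner tree relaxations. *Discrete Applied Mathematics*, 112:241–261, 2001.

D. Rehfeldt, H. Franz, and T. Koch. Optimal connected subgraphs: Formulations and algorithms. ZIB Report 20-23, Zuse Institute Berlin, 2020.

R. Vicari. Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912, 2020.

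R. Wong. A dual ascent approach for Steiner tree problems on a directed graph. *Mathematical Programming*, 28:271–287, 1984.
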